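\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Un}{\mathrm{Un}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Neutralising Private Risk Attitudes in Task Allocation\\ with Execution Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider task allocation where agents may fail, and where each agent privately knows her values, her probability of success and her attitude to risk. Post-execution verification maximises expected welfare when agents are risk-neutral. Zhao, Ramchurn and Jennings asked for efficient mechanisms without this assumption. We give one for bounded monetary values and agents whose marginal utility of money eventually decays at a rate between two known negative powers, up to a known factor. It rests on a single menu of bounded money lotteries that makes every such expected utility maximiser \emph{exactly} risk-neutral, even towards gains that only she observes. The mechanism is ex-post truthful, always maximises expected welfare, and also covers non-expected-utility preferences built from these utilities. Within this family of power bounds our condition is necessary, apart from the case of eventually linear utility. The general mechanism pays large subsidies. Suppose, however, that agents maximise expected utility, have known wealth $w$ much larger than the stakes $L$, and have relative risk aversion between known bounds above one. Then a second menu brings the risk premium down to $O(L^2/w)$ per agent. This order is optimal among efficient, ex-post truthful and individually rational mechanisms with expected transfers at most $w$.
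\end{abstract}

\section{Introduction}
A group of agents has to carry out a set of tasks. Any of them may fail, one failure may spoil the work of the others, and each agent alone knows how likely she is to succeed. A centre wants to choose the allocation with the highest expected welfare. \citet{Porter} showed that this can be done by post-execution verification (PEV): up to a term that she cannot influence, each agent is paid the value that the others actually receive. \citet{Ramchurn} extended the mechanism to agents who hold opinions about each other. \citet{Mezzetti} and \citet{Bergemann} use related payments for general interdependent values. In all of this work, utility is linear in money.

That assumption matters, because PEV makes each agent bear the risk of the whole project. \citet{Zhao} showed that the PEV-based mechanism is ex-post truthful precisely when valuations are multilinear in the probabilities of success, which they interpret as risk neutrality. They left open the design of efficient mechanisms for other agents.

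Three general techniques for dispensing with risk neutrality are known, and none of them solves this problem. The binary lottery procedure pays agents in the probability of winning a fixed prize \citep{Smith,Roth,Berg}. It linearises the payments, but an agent's private stake in the outcome still enters her utility nonlinearly \citep{Kadane}. \citet{Dughmi} let the centre insure the agents. This requires the centre to know the distribution of the risk, which here is the very thing that agents can lie about. \citet{Pomatto} add unbounded independent noise to the payments, which makes a strictly incentive compatible mechanism on a \emph{finite} type space robust to all monotone, polynomially bounded utilities. Our types form a continuum and come arbitrarily close to indifference, and we will see that such generality is then impossible.

In this paper we introduce a fourth technique. We construct one menu $\cM$ of money lotteries such that the function
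\[
 y\ \longmapsto\ \max_{Z\in\cM}\E\,u(y+Z)
\]
is affine on a prescribed bounded interval, simultaneously for all $u$ in a large nonparametric class. The centre needs to know neither $u$ nor $y$. The class consists of the utilities whose derivative, beyond a known threshold and up to a known factor, decays at least as fast as $t^{-\gamma}$ and at most as fast as $t^{-\Gamma}$. Throughout, values are monetary and bounded, and efficiency means maximising their expected sum. We prove the following.
\begin{itemize}
\item If $0<\gamma\le\Gamma<\infty$, the menu exists (Theorem~\ref{thm:menu}). Together with PEV it gives an efficient, ex-post truthful and individually rational mechanism for private risk attitudes. These may be nonlinear in probabilities, provided that they are continuous and respect the unanimous rankings of the class (Theorem~\ref{thm:mech}).
\item For all other exponents, except when utility is eventually linear, there are problems with no efficient ex-post truthful mechanism at all, however small the stakes (Theorem~\ref{thm:nec}).
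\item For expected utility maximisers with known wealth $w$, stakes $L\ll w$, and private relative risk aversion in $[\gamma,\Gamma]\subset(1,\infty)$, exact efficiency costs a risk premium of only $O(L^2/w)$ per agent (Theorem~\ref{thm:cheap} and Corollary~\ref{cor:cheap}). Under individual rationality and expected transfers of at most $w$, this order cannot be improved even for a public utility function (Proposition~\ref{prop:lower}).
\end{itemize}

Several ingredients have precedents. Selling probability at a fixed rate comes from the binary lottery procedure. Lotteries over an indivisible good are known to produce linear utility \citep{Rogerson}, although our centre has only money to work with. \citet{Maskin} consider random payments as a way to screen risk-averse agents, and rare severe outcomes are a cheap source of incentives in \citet{Mirrlees}. The step that is new, to our knowledge, is to let the agent choose the wealth level at which a gamble is played. This makes its worth independent of her wealth.

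\section{The Model}
There is a set of agents $N=\{1,\dots,n\}$ and a finite set $T$ of task allocations. Under $\tau\in T$, agent $i$ completes her tasks with \textbf{probability of success (PoS)} $p_i^\tau$, independently of the others. Write $p_i=(p_i^\tau)_{\tau\in T}$. After execution the centre observes the outcome $\omega\in\{0,1\}^N$, which records who succeeded.

Agent $i$ obtains a value $v_i(\tau,\omega)$, measured in money. This allows for costs, task dependencies and externalities. The realised welfare is $W(\tau,\omega)=\sum_i v_i(\tau,\omega)$. We assume that $W\in[0,L]$ for all possible valuations, and call $L>0$ the \textbf{stakes}. Any other interval of length $L$ is handled by adding a constant to the payments.

An agent's \textbf{net gain} is her value plus the transfer she receives. Her \textbf{risk attitude} $U_i$ assigns a number to each distribution of net gain and respects first-order stochastic dominance. We write $\ip{u}{\mu}$ for the integral of $u$ against a signed measure $\mu$. An expected utility maximiser has $U_i(\mu)=\ip{u}{\mu}$ for an increasing function $u$. The \textbf{type} $\theta_i=(v_i,p_i,U_i)$ is private. A task allocation problem specifies the possible pairs $(v_i,p_i)$ of each agent. Any of them may occur with any risk attitude in the class under consideration, and with any types of the others.

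A \textbf{mechanism} maps the reported types to an allocation. It then maps the reports and the outcome to a transfer for each agent. A transfer may be any lottery with bounded support.

\subsection{Solution Concepts}
\begin{definition}
A mechanism is \textbf{efficient} if it always chooses an allocation maximising $\E\,W(\tau,\omega)$, computed from the reports.
\end{definition}

This is what a fully informed risk-neutral centre would choose for risk-averse agents. An agent's \textbf{risk premium} is her expected net gain minus its certainty equivalent. The agents' certainty equivalents and the centre's expected revenue therefore sum to $\E W$ minus the risk premia, and an informed centre could remove the premia by insurance.

\begin{definition}
A mechanism is \textbf{ex-post truthful} if, at every type profile, reporting truthfully maximises $U_i$ for each agent $i$ when the others report truthfully. It is \textbf{individually rational} if, under truthful reports, every agent weakly prefers her net gain to a sure gain of zero.
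\end{definition}

We next describe what the centre knows about risk attitudes.

\begin{definition}\label{def:class}
Let $w>0$, $C\ge1$, $\gamma\in\mathbb R$ and $\gamma\le\Gamma\le\infty$. The class $\cU=\cU(\gamma,\Gamma,C,w)$ consists of the continuous increasing functions $u:\mathbb R\to\mathbb R$ that on $[w,\infty)$ are an indefinite integral of a positive function $u'$ with
\begin{equation}\label{eq:class}
 \frac1C\Big(\frac{t_1}{t_2}\Big)^{\Gamma}\ \le\ \frac{u'(t_2)}{u'(t_1)}\ \le\ C\Big(\frac{t_1}{t_2}\Big)^{\gamma}
 \qquad\text{for } w\le t_1\le t_2 .
\end{equation}
The lower bound is void if $\Gamma=\infty$. The class has \textbf{power decay} if $0<\gamma\le\Gamma<\infty$.
\end{definition}

For example, let an agent have private initial wealth in $[0,w]$, and let her relative risk aversion vary arbitrarily within $[\gamma,\Gamma]\subset(0,\infty)$. Her utility of net gain then satisfies \eqref{eq:class} with $C=2^\gamma$. The definition does not require concavity. It allows kinks and risk-seeking regions, and it leaves the shape of $u$ below $w$ free.

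For distributions $\mu,\mu'$ with compact support in $[w,\infty)$, say that $\mu$ \textbf{dominates} $\mu'$ if $\ip{u}{\mu}\ge\ip{u}{\mu'}$ for all $u\in\cU$.

\begin{definition}
A risk attitude $U$ is \textbf{admissible} for $\cU$ if it is weakly continuous on the distributions on each compact subinterval of $[w,\infty)$, and $U(\mu)\ge U(\mu')$ whenever $\mu$ dominates $\mu'$.
\end{definition}

Expected utility with $u\in\cU$ is admissible. So are many attitudes that are nonlinear in probabilities, by the local utility argument of \citet{Machina}. Take rank-dependent utility \citep{Quiggin}, which for these distributions is
\[
U(\mu)=u(w)+\int_w^\infty\phi\big(\mu(t,\infty)\big)u'(t)\,\mathrm dt .
\]
Suppose that $u\in\cU$ and that all difference quotients of the weighting function $\phi$ lie in $[1/c,c]$. Then $U(\mu)-U(\mu')=\ip{\tilde u}{\mu-\mu'}$ for some $\tilde u$ with $\tilde u'/u'\in[1/c,c]$. Hence $U$ is admissible for $\cU(\gamma,\Gamma,c^2C,w)$.

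\subsection{Failure of the PEV-Based Mechanism}
The PEV-based mechanism chooses an efficient $\tau$ and transfers $\sum_{j\ne i}\hat v_j(\tau,\omega)-h_i$ to agent $i$. Hats denote reports, and $h_i$ depends only on the reports of the others. If they are truthful, the net gain of $i$ is $W-h_i$, so a risk-neutral agent shares the centre's objective.

We will use the following \textbf{single-task problem} several times. A requester, whose type is fixed, gains $L$ if a task is completed and $0$ otherwise. Under $\tau$, a worker attempts the task at no cost and succeeds with probability $p\in[0,1]$. Under $\tau'$, nothing is executed and the worker keeps an outside job of sure value $z\in[0,L]$. Efficiency requires $\tau$ if $pL>z$ and $\tau'$ if $pL<z$.

Take $L=1$, $p=1/2$, $z=0.45$, $h_i=0$ and $u(t)=\log(1+t)$ for $t\ge0$. Truthful reporting gives the worker $\frac12\log2<\log1.45$, so she understates her PoS. If the centre insured her by paying $\hat pL$ for sure, she would report $\hat p=1$.

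\section{Neutralising Risk Attitudes}
Suppose that the centre could sell a good whose worth in utility does not depend on the buyer's wealth. An agent would spend down to the wealth at which money and the good are equally valuable at the margin. Each extra unit of money would then raise her utility by the same amount, so she would be risk-neutral.

We make such a good out of money. A \emph{ticket} is a signed measure of total mass zero that is added to a base lottery, and the buyer may shift it by an amount of her choice. A richer buyer shifts it down to the same levels of final wealth, so it is worth the same to her. The difficulty is that the range of shifts is limited, as is the amount that can be spent. We must keep the optimal choices away from these limits for every $u\in\cU$ at once.

Let $\cU$ have power decay, and measure money in units of $\max(w,L)$. Then \eqref{eq:class} holds for $1\le t_1\le t_2$, and $W\in[0,1]$. Set
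\[
 K=5^\Gamma C,\qquad \rho=24KC,\qquad \epsilon=\frac1{12KC\rho^\Gamma},\qquad H=(2KC)^{1/\gamma}\ge5 .
\]
Choose $D\ge3$ so large that $R=\rho D$ satisfies $\epsilon(R/2)^\gamma\ge C^2H\rho$. These constants depend only on $\gamma,\Gamma,C$.

Write $\delta_t$ for a point mass, $\Un$ for a uniform distribution, and $\mu_s$ for the measure $\mu$ shifted to the right by $s$. The base lottery and the ticket are
\[
 \beta=\epsilon\delta_0+(1-\epsilon)\Un[R,4R],\qquad
 \sigma=\frac1{6D}\Big(\epsilon\delta_0+(1-\epsilon)\delta_{HR}-\Un[2R,3R]\Big).
\]
The menu $\cM$ consists of
\[
 \Lambda(s,r)=\beta_s+(D-s)\,\sigma_r,\qquad s,r\in[1,D].
\]
Each $\Lambda(s,r)$ has mass one. Its negative term has density at most $1/(6R)$ in absolute value and lives on $[2R+r,3R+r]\subset[R+s,4R+s]$. There $\beta_s$ has density $(1-\epsilon)/(3R)\ge1/(6R)$. So $\Lambda(s,r)$ is a probability distribution, and its support lies in $[1,(H+1)R]$.

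For $u\in\cU$ let $B(e)=\ip{u}{\beta_e}$ and $S(d)=\ip{u}{\sigma_d}$. An agent who holds $y$ and receives $Z\sim\Lambda(s,r)$ has expected utility
\begin{equation}\label{eq:payoff}
 \E\,u(y+Z)=B(e)+(D+y-e)S(d),\qquad e=y+s,\quad d=y+r .
\end{equation}
The functions $B$ and $S$ are absolutely continuous on $[1,D+1]$. Statements about their derivatives hold almost everywhere.

\begin{lemma}\label{lem:ends}
For every $u\in\cU$:
\begin{enumerate}
\item[(a)] $S$ is nondecreasing on $[1,2]$ and nonincreasing on $[D,D+1]$;
\item[(b)] $B'(e)\ge S(d)$ for $e\in[1,2]$ and $d\in[1,D+1]$;
\item[(c)] $0<B'(e)\le S(D)$ for $e\in[D,D+1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Scale $u$ so that $u'(R)=1$. By \eqref{eq:class} and the choice of constants,
\begin{gather*}
 u'\le C\ \text{ on }[R,\infty),\qquad u'\ge\tfrac1K\ \text{ on }[R,5R],\qquad u'\le\tfrac1{2K}\ \text{ on }[HR,\infty),\\
 \epsilon u'\le\epsilon C\rho^\Gamma=\tfrac1{12K}\ \text{ on }[D,\infty),\qquad
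 \epsilon u'\ge\tfrac{\epsilon}{C}(R/2)^\gamma\ge CH\rho\ \text{ on }[1,2].
\end{gather*}

(a) We have $6D\,S'(d)=\epsilon u'(d)+(1-\epsilon)u'(d+HR)-A$, where $A$ is the average of $u'$ over $[2R+d,3R+d]$. Since $d\le D+1\le R$, we have $1/K\le A\le C$. On $[1,2]$ the expression is at least $CH\rho-C>0$. On $[D,D+1]$ it is at most $\frac1{12K}+\frac1{2K}-\frac1K<0$.

(b) We have $6D\,S(d)\le u(d+HR)-u(d+2R)\le CHR$. Hence $S(d)\le CH\rho\le\epsilon u'(e)\le B'(e)$.

(c) On this interval $0<B'\le\frac1{12K}+C\le2C$. On the other hand,
\begin{align*}
 6D\,S(D)&\ge(1-\epsilon)\big[u(D+4R)-u(D+3R)\big]-\epsilon\big[u(D+3R)-u(D)\big]\\
 &\ge(1-\epsilon)\frac RK-\frac R{4K}\ \ge\ \frac R{2K}.
\end{align*}
Thus $S(D)\ge\rho/(12K)=2C$.
\end{proof}

\begin{theorem}\label{thm:menu}
Let $\cU(\gamma,\Gamma,C,w)$ have power decay and let $L>0$. There is a menu $\cM$ of lotteries such that, for every $u\in\cU$, there are numbers $a_u$ and $\lambda_u>0$ with
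\[
 \max_{Z\in\cM}\E\,u(y+Z)=a_u+\lambda_u\,y\qquad\text{for all }y\in[0,L].
\]
All prizes lie between $\max(w,L)$ and $c\max(w,L)$, where $c$ depends only on $\gamma,\Gamma,C$.
\end{theorem}
\begin{proof}
Use the units and the menu above. In \eqref{eq:payoff}, the variables $e$ and $d$ range independently over $[y+1,y+D]$. This interval contains $[2,D]$ and is contained in $[1,D+1]$. The coefficient $D+y-e$ is nonnegative, so it is optimal to maximise $S(d)$. By Lemma~\ref{lem:ends}(a) the maximum is $\lambda_u=\max_{[2,D]}S$, whatever $y$ is, and $\lambda_u\ge S(D)>0$.

It remains to maximise $B(e)-\lambda_ue+\lambda_u(D+y)$. By (b) and (c), the function $B(e)-\lambda_ue$ is nondecreasing on $[1,2]$ and nonincreasing on $[D,D+1]$. Its maximum is therefore attained in $[2,D]$ and does not depend on $y$.
\end{proof}

\subsection{Power Decay is Sufficient for Truthfulness}
For expected utility maximisers it now suffices to run the PEV-based mechanism and offer the menu afterwards. To cover all admissible attitudes we use a stronger property: the best distributions that an agent can reach depend on her random holding only through its mean.

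Keep the units above. A \textbf{plan} is a pair $(\alpha,\nu)$ of probability distributions on $[2,D]$. Let $\bar\alpha$ be the mean of $\alpha$. For $m\in[0,1]$ define
\[
 \mu(m;\alpha,\nu)=\beta*\alpha+(D+m-\bar\alpha)\,\sigma*\nu ,
\]
where $*$ denotes convolution. Let $Y\in[0,1]$ be random. Draw $e\sim\alpha$ and $d\sim\nu$ independently of each other and of $Y$, and then draw $Z\sim\Lambda(e-Y,d-Y)$. The law of $Y+Z$ is
\begin{equation}\label{eq:law}
 \E\big[\beta_e+(D+Y-e)\sigma_d\big]=\mu(\E Y;\alpha,\nu).
\end{equation}

The \textbf{neutralised PEV mechanism} proceeds as follows.
\begin{enumerate}
\item Choose an efficient allocation $\tau$, and let $m$ be its reported expected welfare.
\item For each agent $i$, choose a plan maximising $\hat U_i(\mu(m;\alpha,\nu))$. Draw $e_i\sim\alpha$ and $d_i\sim\nu$ independently of each other and of the execution.
\item Observe $\omega$ and let $\hat W=\sum_j\hat v_j(\tau,\omega)$. Transfer $\sum_{j\ne i}\hat v_j(\tau,\omega)+Z_i$ to agent $i$, where $Z_i\sim\Lambda(e_i-\hat W,d_i-\hat W)$.
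\end{enumerate}
The maximum in step 2 exists, because the plans form a weakly compact set on which the objective is continuous. For an expected utility maximiser, the proof of Theorem~\ref{thm:menu} shows that one pair $(e_i,d_i)$ is optimal for every $m$. She can report these two numbers in place of her utility function.

\begin{theorem}\label{thm:mech}
Let $\cU$ have power decay. For every task allocation problem with bounded stakes and private risk attitudes admissible for $\cU$, the neutralised PEV mechanism is efficient, ex-post truthful and individually rational. Every agent's net gain is positive in every realisation, whatever the reports.
\end{theorem}
\begin{proof}
Efficiency holds by construction. The net gain of $i$ is $Y+Z_i$, where $Y=v_i+\sum_{j\ne i}\hat v_j\in[0,1]$ and $Z_i\ge1$. This proves positivity and individual rationality.

Let the others be truthful, and let $m$ be the true optimal expected welfare. If $i$ is truthful, then $Y=\hat W$ has mean $m$. By \eqref{eq:law} she obtains
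\begin{equation}\label{eq:truth}
 \max_{(\alpha,\nu)}U_i\big(\mu(m;\alpha,\nu)\big).
\end{equation}

Now consider any other report, which may be random. Then $Y$ is the true realised welfare of the resulting allocation, so $\E Y\le m$. Moreover, $Z_i$ is drawn from $\Lambda(s,r)$ for some random $s,r\in[1,D]$, which may be correlated with $Y$. We construct a plan for which $\mu(m;\alpha,\nu)$ dominates the law of $Y+Z_i$.

Put $e=Y+s$ and $d=Y+r$, and let $e^*$ and $d^*$ be the points of $[2,D]$ nearest to them. Define the nonnegative random variables
\[
 q=D+Y-\max(e,2),\qquad q'=\max(e-D,0)+m-\E Y .
\]
For every $u\in\cU$ and in every realisation,
\begin{equation}\label{eq:dom}
 B(e)+(D+Y-e)S(d)\ \le\ B(e^*)+qS(d^*)+q'S(D).
\end{equation}
Indeed, $S(d)\le S(d^*)$ by Lemma~\ref{lem:ends}(a). If $e<2$, then $B(e)+(2-e)S(d^*)\le B(2)$ by (b). If $e>D$, then $B(e)\le B(D)+(e-D)S(D)$ by (c). Finally, $(m-\E Y)S(D)\ge0$.

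In all cases $q+q'=D+Y-e^*+m-\E Y$, so $\E[q+q']=D+m-\E e^*$. Let $\alpha$ be the law of $e^*$. Let $\nu$ be the measure $\E[q\delta_{d^*}+q'\delta_D]$ normalised to mass one, or any distribution if that measure is zero. This plan does not depend on $u$. Taking expectations in \eqref{eq:dom} and using \eqref{eq:payoff} gives
\[
 \E\,u(Y+Z_i)\le\ip{u}{\mu(m;\alpha,\nu)}\qquad\text{for all }u\in\cU .
\]
Since $U_i$ is admissible, the deviation yields at most \eqref{eq:truth}.
\end{proof}

\subsection{Power Decay is also Necessary}
We now show that the restrictions on the exponents apply to all mechanisms.

\begin{theorem}\label{thm:nec}
Fix any $L>0$ and any class $\cU(\gamma,\Gamma,C,w)$, and let agents maximise expected utility with private $u\in\cU$. Every task allocation problem with stakes $L$ has an efficient ex-post truthful mechanism if and only if $0<\gamma\le\Gamma<\infty$ or $(\gamma,\Gamma,C)=(0,0,1)$.
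\end{theorem}

The main step is that an efficient mechanism must contain a menu that makes every worker weakly risk-seeking. Consider a mechanism for the single-task problem. Let $\cM'$ be the set of transfer lotteries that the worker can obtain by reports leading to $\tau'$. Let $\cN$ be the set of pairs $(Z_1,Z_0)$ of transfers, after success and failure, that she can obtain by reports leading to $\tau$. Neither set depends on her true type. Define
\[
 G_u(z)=\sup_{Z\in\cM'}\E\,u(z+Z),\qquad
 F_u(p)=\sup_{(Z_1,Z_0)\in\cN}\big[p\,\E\,u(Z_1)+(1-p)\,\E\,u(Z_0)\big].
\]

\begin{lemma}\label{lem:convex}
Suppose that the mechanism is efficient and ex-post truthful. For every possible utility $u$ of the worker and every $z\in(0,L)$, we have $G_u(z)=F_u(z/L)$, and both suprema are attained. In particular, $G_u$ is finite and convex on $(0,L)$.
\end{lemma}
\begin{proof}
A worker with $p=0$ and $z>0$ receives $\tau'$, so her truthful lottery attains $G_u(z)$. A worker with $p>0$ and $z=0$ receives $\tau$, so her truthful pair attains $F_u(p)$. Thus $F_u$ is a finite supremum of affine functions on $(0,1)$, and is convex and continuous there. If $pL>z$, truthfulness for the type $(p,z,u)$ gives $F_u(p)\ge G_u(z)$. If $pL<z$, it gives $F_u(p)\le G_u(z)$. Let $p$ tend to $z/L$ from both sides.
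\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
(If part) Theorem~\ref{thm:mech} covers power decay. If $(\gamma,\Gamma,C)=(0,0,1)$, every $u\in\cU$ is affine on $[w,\infty)$, and the PEV-based mechanism with $h_i=-w$ works.

(Only if part) There are three remaining cases. In each, assume that an efficient ex-post truthful mechanism exists.

\emph{Case 1: $\Gamma=\infty$.} The class contains $u(t)=-\exp(-at)$ for every $a>\max(0,\gamma/w)$. In the single-task problem, $G_u(z)$ is a constant times $\exp(-az)$. The constant is negative because the supremum is attained. So $G_u$ is strictly concave, contradicting Lemma~\ref{lem:convex}.

\emph{Case 2: $\gamma=0$, $\Gamma<\infty$ and $b_0=\max(\Gamma,C-1)>0$.} Let $u_b(t)=t-b\exp(-t)$ with $b\ge0$. For $t>0$ we have $1\le u_b'\le1+b$ and $0\le-tu_b''/u_b'\le b$. The ratio in \eqref{eq:class} is therefore at most $1$, and at least both $1/(1+b)$ and $(t_1/t_2)^b$. Hence $u_b\in\cU$ for $0\le b\le b_0$. In the single-task problem put
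\[
 \psi(s)=\sup_{Z\in\cM'}\big[\E Z-\exp(-s)\,\E\exp(-Z)\big].
\]
Then $G_{u_b}(z)=z+\psi(z-\log b)$ for $b>0$. By Lemma~\ref{lem:convex}, $\psi$ is convex on each interval $(-\log b,L-\log b)$ with $0<b\le b_0$, and hence on $(-\log b_0,\infty)$. It is strictly increasing there because the supremum is attained. So $\psi$ is unbounded above. However, $\psi\le\sup_{Z\in\cM'}\E Z$, which is finite by Lemma~\ref{lem:convex} applied to $u_0$. This is a contradiction.

\emph{Case 3: $\gamma<0$.} The class contains a strictly convex $u$ with $u'(t)=t^{-\gamma}$ for $t\ge w$. Change the single-task problem as follows. The requester's value is zero and $p=1/2$. Under $\tau$ the worker has private values $y_1,y_0\in[0,L]$ for success and failure. Let
\[
 F(y_1,y_0)=\sup_{(Z_1,Z_0)\in\cN}\tfrac12\big[\E\,u(y_1+Z_1)+\E\,u(y_0+Z_0)\big].
\]
As in Lemma~\ref{lem:convex}, this supremum is attained if $y_1+y_0>0$, and $G_u(z)$ is attained if $z>0$. Being a finite supremum of convex functions, $G_u$ is continuous on $(0,L)$.

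If $y_1+y_0=L$, truthfulness gives $G_u(z)\le F(y_1,y_0)\le G_u(z')$ for $z<L/2<z'$. Hence $F(L,0)=F(0,L)=F(L/2,L/2)$. Now evaluate the pair that attains $F(L/2,L/2)$ at the other two points. Strict convexity of $u$ gives $F(L,0)+F(0,L)>2F(L/2,L/2)$, a contradiction.
\end{proof}

These arguments also apply to unbounded lotteries, as long as expected utilities are finite. Case 2 shows that the obstacle need not be strong risk aversion. A family of arbitrarily mild risk attitudes that reaches risk neutrality can already rule out exact efficiency.

\subsection{Conditions for Achieving a Low Cost}
The prizes in Theorem~\ref{thm:menu} are very large. We next show that the cost can be made of second order in the stakes when wealth is known. In this subsection $w$ is an agent's initial wealth and $u$ is her utility of final wealth. Let $\cR(\gamma,\Gamma)$ be the set of twice continuously differentiable $u:(0,\infty)\to\mathbb R$ with
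\[
 u'(t)>0\quad\text{and}\quad\gamma\le-\frac{t\,u''(t)}{u'(t)}\le\Gamma\qquad\text{for all }t>0 .
\]
Such a $u$ satisfies \eqref{eq:class} with $C=1$ for all $0<t_1\le t_2$. Each lottery must now keep final wealth in a compact subset of $(0,\infty)$. All implied constants depend only on $\gamma$ and $\Gamma$.

\begin{theorem}\label{thm:cheap}
Let $1<\gamma\le\Gamma<\infty$, and let $w/L$ be sufficiently large in terms of $\gamma$ and $\Gamma$. There is a menu $\cM$ of lotteries with $L\le w+Z\le w+O(L)$ such that, for every $u\in\cR(\gamma,\Gamma)$:
\begin{enumerate}
\item[(a)] $g(y)=\max_{Z\in\cM}\E\,u(w+y+Z)$ is affine and strictly increasing on $[0,L]$, and $g(y)\ge u(w+y)$;
\item[(b)] every optimal lottery has $|\E Z|=O\big((L^2/w)\log(w/L)\big)$;
\item[(c)] if the holding $Y\in[0,L]$ is random and an optimal lottery is chosen for each realisation, the risk premium of $Y+Z$ is $O(L^2/w)$.
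\end{enumerate}
\end{theorem}

The construction has two further ingredients. First, the agent chooses the probability of the low outcome herself, in return for logarithmic compensation. This adapts that probability to her unknown marginal utility at low wealth. Second, she buys tickets of one kind by giving up tickets of another, so that the compensation cancels out of the exchange rate.

\begin{proof}
Measure money in units of $2L$. We treat all holdings $y\in[0,1]$ and use the spare room at the end. Asymptotic notation refers to $w\to\infty$ and is uniform in $u$ and in the agent's choices. Normalise $u(w)=0$ and $u'(w)=1$. For bounded $t$,
\begin{equation}\label{eq:local}
 u(w+t)=t+O(\tfrac1w),\qquad u'(w+t)=1+O(\tfrac1w),\qquad \gamma-o(1)\le-wu''(w+t)\le\Gamma+o(1).
\end{equation}

\emph{The menu.} We redefine the symbols of the first construction. Let $k=8\Gamma/(\gamma-1)$, $D=k\Gamma$ and $\epsilon=c/w$, where the constant $c$ is fixed below. Put
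\begin{gather*}
 \beta=\Un[w-20D,w+16D],\qquad
 \sigma=\tfrac1{9D}\big(\Un[w,w+9D]-\Un[w-9D,w]\big),\\
 \zeta=\delta_0-\Un[w,w+9D],\qquad
 \xi^\eta=\eta\,\zeta+(1+\log\eta)\,\sigma .
\end{gather*}
The measure $\beta$ has mean $w-2D$. The other three have mass zero, and $\sigma$ has first moment $1$. The agent chooses $s,r_1,r_2\in[1,D]$ and $\eta_0,\eta_1,\eta_2\in[w^{-\Gamma-1},1]$. Let $q=(1+2\epsilon)(D-s)$, which lies in $[0,D]$ for large $w$. The law of $w+Z$ is
\begin{equation}\label{eq:menu2}
 \big(\beta+\epsilon k\,\xi^{\eta_0}\big)_s+(D-q)\big(\sigma+\tfrac kw\xi^{\eta_1}\big)_{r_1}+q\big(2\sigma+\tfrac kw\xi^{\eta_2}\big)_{r_2}.
\end{equation}

This measure has mass one. Its atoms are nonnegative and lie in $[1,D]$. Every negative term is a density on $[w-9D,w+10D]$, where $\beta_s$ has density $1/(36D)$. The $\xi$ terms contribute a density of $O(\log w/w)$. The remaining copies of $\sigma$ have total coefficient $D+q\le2D$, so they contribute at most $2/(81D)<1/(36D)$ in absolute value. Hence \eqref{eq:menu2} is a probability distribution for large $w$.

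\emph{The choice of $\eta$.} For $d\in[1,D+1]$ let $M(d)=\ip{u}{\sigma_d}$ and $J(d)=-\ip{u}{\zeta_d}$. The number $M(d)$ is a fixed weighted average of $u'(w+d+t)$ over $|t|\le9D$. By \eqref{eq:local},
\begin{equation}\label{eq:M}
 M=1+O(1/w),\qquad \gamma-o(1)\le-wM'\le\Gamma+o(1).
\end{equation}
The number $J(d)$ is the average of $u(w+d+t)-u(d)$ over $t\in[0,9D]$. Integrating the bounds $(d/t)^\Gamma\le u'(t)/u'(d)\le(d/t)^\gamma$, valid for $t\ge d$, gives
\[
 (1-o(1))\frac{d\,u'(d)}{\Gamma-1}\le J(d)\le\frac{d\,u'(d)}{\gamma-1}.
\]
Also $(w/d)^\gamma\le u'(d)\le(w/d)^\Gamma$, and so $-J'(d)=(1-o(1))u'(d)$.

The function $\ip{u}{\xi^\eta_d}=-\eta J+(1+\log\eta)M$ has its unique maximum at $\eta=M/J$. For large $w$ this value is allowed, and it is $O(w^{-\gamma})$. The maximum is $V(d)=M\log(M/J)$. Since $V'=M'(1+\log(M/J))-MJ'/J$, we get
\[
 \frac{\gamma-1}d-o(1)\le V'(d)\le\frac{\Gamma-1}d+o(1).
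\]
By the choice of $k$ and $D$, for large $w$,
\begin{equation}\label{eq:V}
 kV'\ge3\Gamma\ \text{ on }[1,2],\qquad kV'\le1\ \text{ on }[D,D+1].
\end{equation}

\emph{The choice of shifts.} Put $e=y+s$ and $d_j=y+r_j$. After optimising the $\eta_j$, the expected utility is
\[
 B(e)+(D-q)S_1(d_1)+qS_2(d_2),\quad\text{where}\quad B(e)=\ip{u}{\beta_e}+\epsilon kV(e),\quad S_j=jM+\tfrac kwV .
\]
By \eqref{eq:M}, \eqref{eq:V} and $\gamma>1$, both $S_j$ increase on $[1,2]$ and decrease on $[D,D+1]$. So the maximum of $S_j$ over $[y+1,y+D]$ is $\lambda_j=\max_{[2,D]}S_j$, whatever $y$ is. Since $S_2-S_1=M$, we have $\lambda_2-\lambda_1=1+O(1/w)$. With $\lambda=(1+2\epsilon)(\lambda_2-\lambda_1)>0$, the expected utility becomes
\[
 B(e)+D\lambda_1+\lambda(D+y-e).
\]

Now $B'(e)-\lambda=\epsilon(kV'(e)-2)+O(1/w)$. As long as $\epsilon\le1$, the implied constant does not depend on $c$. Choose $c$ larger than it. By \eqref{eq:V}, the function $B(e)-\lambda e$ then increases on $[1,2]$ and decreases on $[D,D+1]$. Its maximum does not depend on $y$, so $g$ is affine on $[0,1]$ with slope $\lambda$.

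\emph{The cost.} We compare the integrals of $u(t)$ and of $t-w$ against each term of the final wealth distribution. For $\beta_e$ and $\sigma_d$ they differ by $O(1/w)$, by \eqref{eq:local} and \eqref{eq:M}. For $\xi^\eta_d$ with optimal $\eta$ they equal
\[
 M\log\eta\qquad\text{and}\qquad 1+\log\eta-\eta(w+9D/2).
\]
Both are $O(\log w)$, and they differ by $O(1)$ because $\eta=O(w^{-\gamma})$. The $\xi$ terms have coefficients $O(1/w)$. For an optimal lottery it follows that
\[
 g(y)=y+\E Z+O(1/w),\qquad \E Z=(s-2D)+(D+q)+O\Big(\frac{\log w}w\Big)=O\Big(\frac{\log w}w\Big).
\]
This is (b). For a random holding the expected utility is $\E[Y+Z]+O(1/w)$. By \eqref{eq:local}, $u^{-1}(t)=w+t+O(1/w)$ for bounded $t$, which gives (c).

Finally, there is a $\Delta=O(\log w/w)$, independent of $u$, such that $g(y)\ge y-\Delta$ on $[0,1]$. For large $w$ we have $0\le\Delta\le1/2$. Add $\Delta$ to every lottery. For $y\in[0,1/2]$ the value becomes $g(y+\Delta)\ge y\ge u(w+y)$, and the other properties are preserved.
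\end{proof}

\begin{corollary}\label{cor:cheap}
Let agents have known wealth $w$ and private utilities in $\cR(\gamma,\Gamma)$, where $1<\gamma\le\Gamma<\infty$. Fix a PEV-based mechanism with $|W-h_i|\le L$ for all agents, types, allocations and outcomes. If $w/L$ is sufficiently large, there is an efficient ex-post truthful mechanism in which:
\begin{enumerate}
\item[(a)] each agent weakly prefers her net gain to receiving $\E W-h_i$ for sure;
\item[(b)] each expected transfer is within $O\big((L^2/w)\log(w/L)\big)$ of that in the PEV-based mechanism;
\item[(c)] each agent's risk premium is $O(L^2/w)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:cheap} with wealth $w-L$ and stakes $2L$ to the holding $W-h_i+L$. After the PEV transfers, give each agent a lottery that is optimal for her reported utility and holding. A truthful agent obtains $g(\E W-h_i+L)$. A misreport yields at most the same expression for the resulting allocation, whose expected welfare is no larger. The three claims follow from the three parts of the theorem.
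\end{proof}

By (a), the new mechanism is individually rational whenever the original one is for risk-neutral agents. By (c), total surplus is within $O(nL^2/w)$ of the first best with full insurance. The next result shows that the order in (c) is optimal and that knowledge of wealth is needed.

\begin{proposition}\label{prop:lower}
Let $0<\gamma\le\Gamma<\infty$ and $0<L\le w$, and let $u\in\cR(\gamma,\Gamma)$ be public. Consider any efficient, ex-post truthful and individually rational mechanism for the single-task problem.
\begin{enumerate}
\item[(a)] If the worker's wealth is $w$ and her expected transfer never exceeds $w$, then some type bears a risk premium of $\Omega(L^2/w)$.
\item[(b)] If her wealth is private and ranges over $[w,2w]$, then some type receives an expected transfer of $\Omega(w)$, however small $L$ is.
\end{enumerate}
\end{proposition}
\begin{proof}
Normalise $u'(w)=1$. On $[w,5w]$ we have $u'=\Theta(1)$ and $-u''=\Theta(1/w)$.

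(a) Let $F$ and $G$ be as in Lemma~\ref{lem:convex} for the utility $u(w+\cdot)$. Let $Z$ be the lottery of the type $(p,z)=(0,L/2)$. Let $(Z_1,Z_0)$ be the pair of the type $(3/4,0)$, and put $A_j=\E\,u(w+Z_j)$. Then $A_1-A_0$ is a subgradient of $F$ at $3/4$. Also $\E\,u(w+z+Z)\le G(z)$, with equality at $z=L/2$. Writing $F'_+$ and $G'_+$ for right derivatives,
\[
 A_1-A_0\ \ge\ F'_+(1/2)=L\,G'_+(L/2)\ \ge\ L\,\E\,u'(w+L/2+Z)\ \ge\ \tfrac12L\,u'(5w).
\]
The last step is Markov's inequality, since final wealth is positive with mean at most $5w/2$.

Let $c_j=u^{-1}(A_j)$ and $c=u^{-1}(\frac34A_1+\frac14A_0)$. Individual rationality and Jensen's inequality give $w\le c\le2w$. Since $u'\le1$ above $w$,
\[
 c_1-c\ \ge\ \tfrac14(A_1-A_0)\ \ge\ \ell:=\tfrac18L\,u'(5w).
\]
The function $Q(t)=u(c)+u'(c)(t-c)-u(t)$ is nonnegative, and it increases for $t\ge c$. By Jensen's inequality, the risk premium of the type $(3/4,0)$ is at least
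\[
 \tfrac34c_1+\tfrac14c_0-c=\frac{\frac34Q(c_1)+\frac14Q(c_0)}{u'(c)}\ \ge\ \tfrac34Q(c+\ell)=\Omega(\ell^2/w)=\Omega(L^2/w).
\]

(b) Let $\Psi(t)=\sup_{Z\in\cM'}\E\,u(t+Z)$. By Lemma~\ref{lem:convex}, $\Psi$ is convex on $(b,b+L)$ for every wealth $b\in[w,2w]$, and hence on $(w,2w)$. For $t\in(w,2w)$ and small $z>0$, the type with wealth $t-z$, outside value $z$ and $p=0$ obtains $\Psi(t)$. Individual rationality and $z\to0$ give $\Psi(t)\ge u(t)$. By convexity, some $t\in\{5w/4,7w/4\}$ satisfies
\[
 \Psi(t)-u(t)\ \ge\ u(3w/2)-\tfrac12\big[u(5w/4)+u(7w/4)\big]=\Omega(w).
\]
By concavity, the lottery $Z$ of such a type satisfies $\Psi(t)\le u(t)+u'(t)\,\E Z$. Hence $\E Z=\Omega(w)$.
\end{proof}

\section{Extension to Trust-Based and Other Environments}
In the trust model of \citet{Ramchurn}, every agent holds a private opinion about everyone's PoS, and the true PoS is a known aggregate of these opinions. Our positive proofs used only that the law of $\omega$ is a commonly known function of the allocation and the true types. They used neither independence nor the form of that function.

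\begin{corollary}
Under their respective assumptions, Theorem~\ref{thm:mech} and Corollary~\ref{cor:cheap} hold whenever the law of the verified outcome is a commonly known function of $\tau$ and the agents' private signals. This includes correlated failures and arbitrary trust aggregation functions.
\end{corollary}

\citet{Zhao} state, with the proof omitted, that their trust-based mechanism requires multilinear aggregation. No such condition arises when the aggregate is the true PoS and transfers are computed from realised outcomes, as they are here.

Theorem~\ref{thm:menu} does not mention tasks at all, so it also gives a general reduction.

\begin{corollary}\label{cor:games}
Consider any game whose monetary payoffs lie in a known bounded interval, and in which each player eventually learns her own payoff. Let the players maximise expected utility, with private utilities from a class with power decay. There is one menu such that, if every player chooses from it after learning her payoff, each dominant-strategy, ex-post or Bayes--Nash equilibrium of the risk-neutral game, followed by optimal choices from the menu, is an equilibrium of the same kind.
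\end{corollary}
\begin{proof}
Take the menu of Theorem~\ref{thm:menu}, shifted by a constant to match the interval. Under any strategies and beliefs, a player who chooses optimally from it has an expected utility that is a fixed increasing affine function of her expected payoff.
\end{proof}

\section{Discussions}
\subsection{Link to Nonlinear Valuations}
\citet{Zhao} describe a risk attitude by a valuation that is nonlinear in the PoS, and keep utility linear in payments. With linear payments, \citet{Cai} show that a deterministic truthful mechanism can maximise the agents' values plus a function of their reported probabilities exactly when that function is convex in each agent's report. We apply the risk attitude to the whole net gain, since PEV payments are as uncertain as the tasks themselves. The two models agree for risk-neutral agents. Our objective is expected welfare, and we do not claim to maximise a sum of nonlinear valuations. Nonlinearity in money causes the problem in our model, and it is also what allows the menu to work.

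\subsection{Link to Belief Elicitation}
\citet{Kadane} showed that standard elicitation methods are distorted when a subject who is not risk-neutral has a stake in the event. \citet{Jaffray} study how to recover beliefs when the endowment is unobservable, and \citet{Liu} design scoring rules for risk-averse agents. Corollary~\ref{cor:games} applies to this problem directly. Any bounded proper scoring rule, followed by the menu, remains exactly proper for a subject with unknown bounded monetary stakes and an unknown utility from a class with power decay.

\subsection{Challenge of Practical Payments}
Theorem~\ref{thm:mech} is a possibility result, and its constants are enormous. Proposition~\ref{prop:lower}(b) shows that transfers of the order of wealth cannot be avoided at that level of generality. The menu of Theorem~\ref{thm:cheap} is cheap in expectation, but its constants are also large. With probability $O((L/w)^{1+\gamma})$ it takes almost all of an agent's wealth, though never all of it. We do not know whether the logarithm in its subsidy can be removed, or what the optimal cost is for $\gamma\le1$.

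\section{Conclusions}
We showed that maximising expected welfare under execution uncertainty requires neither risk neutrality nor knowledge of the agents' utility functions. For bounded monetary values and a known class with power decay, one menu of lotteries makes the PEV-based mechanism exactly ex-post truthful. Among the classes of Definition~\ref{def:class}, eventually linear utility is the only other case in which every problem has an efficient ex-post truthful mechanism. With known wealth, small stakes and relative risk aversion between known bounds above one, the required risk premium has the same order as for a public utility function. A natural next question is how much welfare can be guaranteed when every realised transfer must be comparable to the stakes.

\end{document}
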